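\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\op}{\mathrm{op}}
\newcommand{\1}{\mathbf{1}}

\title{Rates of estimation for high-dimensional multi-reference alignment\\ and cryo-EM under optimal measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian models of multi-reference alignment (MRA) and cryo-electron microscopy (cryo-EM), unknown rotations are costly. The risk grows as $\sigma^6$ in the noise level, and it carries a factor polynomial in the resolution once single images cannot be aligned. These models describe one particular measurement of the wave scattered by the specimen. We determine the minimax risk over all measurements of that wave, at the same dose, and find that neither effect is intrinsic. For MRA with $K$ Fourier coefficients of constant magnitude and $N$ particles, the risk is of order $\min\{K,(K\sigma^2+\sigma^4)/N\}$ for all $K,N,\sigma$, compared with $\sigma^6/N$ for Gaussian data in high noise. A nonadaptive interferometer followed by counting attains this rate, and no quantum measurement improves on it. For generic three-dimensional volumes with bandlimit $L$ and $d$ parameters, at any fixed signal-to-noise ratio per image, the cryo-EM risk is of order $d/N$, as if the orientations were known. For Gaussian images we show that it is $dL^3/N$, up to a logarithm. The proof rests on a stability bound for the moments of projection images that is sharp in its dependence on the resolution.
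\end{abstract}

\tableofcontents

\section{Introduction}

In multi-reference alignment (MRA), a signal must be reconstructed from many noisy copies, each rotated by an unobserved amount. The problem is studied mainly as a prototype of single-particle cryo-electron microscopy (cryo-EM), where the data are tomographic projections of a molecule in unknown orientations. Radiation damage caps the dose that each particle can receive. The basic statistical question is therefore how many particles are needed at a given dose and resolution.

This question is normally posed in the Gaussian model
\begin{equation}\label{eq:gauss}
y=A_g\theta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),
\end{equation}
where $A_g\theta$ is the clean image of the signal $\theta$ under a uniformly random rotation $g$. Two obstacles are known. In fixed dimension, generic signals require of order $\sigma^6$ samples as $\sigma\to\infty$, against $\sigma^2$ for known rotations \cite{BNR,Perry,Balanov}. In high dimensions, there is also an abrupt transition at the noise level where single images can no longer be aligned \cite{RBO}. Dou, Fan and Zhou \cite{DFZ} quantified both effects for functions on the circle having $K$ Fourier coefficients of magnitudes $r_k\asymp k^{-\beta}$, with $0\le\beta<\frac12$. For sufficiently large $N$, their minimax rates are
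\begin{equation}\label{eq:dfz}
\frac{K\sigma^2}{N}\quad\text{if }\sigma^2\lesssim \frac{K^{1-2\beta}}{\log K},
\qquad\qquad
\frac{K^{4\beta}\sigma^6}{N}\quad\text{if }\sigma^2\gtrsim K^{1-2\beta}.
\end{equation}
Between these regimes the risk jumps by a factor $K$, the number of distinguishable rotations. This is a statistical counterpart of the size limit in cryo-EM, below which molecules scatter too weakly to be aligned \cite{Henderson}.

The shot noise modeled by (\ref{eq:gauss}) depends on the instrument. The dose determines the wave that leaves the specimen, and phase-contrast imaging is one way to measure this wave. Any other measurement of it causes the same damage. When rotations are known, no other measurement gains more than a constant factor. We show that the situation is very different when they are unknown.

\begin{Theorem*}[Informal]
Fix the dose, and minimize the worst-case squared error over all measurements of the scattered waves and all estimators.
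\begin{enumerate}[(a)]
\item (MRA) For the signal class of \cite{DFZ} and all $K,N,\sigma$, the minimax risk is of order
\[\min\Big\{K^{1-2\beta},\ \frac{K\sigma^2+K^{2\beta}\sigma^4}{N}\Big\}.\]
It is attained using only passive linear optics and counting.
\item (Cryo-EM) For generic volumes with bandlimit $L$ and $d$ parameters, at any fixed signal-to-noise ratio per image, the minimax relative risk is of order $\min\{1,d/N\}$, the same as for known orientations. In the Gaussian model it is $\min\{1,dL^3/N\}$, up to a factor $\log L$.
\end{enumerate}
\end{Theorem*}

The formal versions are Theorems \ref{thm:mra} and \ref{thm:cryo}. In part (a) the exponent $6$ drops to $4$, and the jump in (\ref{eq:dfz}) disappears. Throughout the high-noise regime, the gain over the Gaussian model is a factor $K^{2\beta}\sigma^2\gtrsim K$. Unknown rotations cost only a constant factor as soon as each particle scatters one quantum on average, however large $K$ is.

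The measurement in (a) interferes frequency $k$ with frequency $k+s$, for a random shear $s$. Two quanta detected from the same particle give a reading of $\phi_{k+s}-\phi_k-\phi_{l+s}+\phi_l$, where $\phi_k$ are the Fourier phases. The rotation cancels from this expression, and the reading has constant signal-to-noise ratio. We show that order $K$ such readings determine the phases.

Part (b) concerns the three-dimensional problem with tomographic projection, where the gain is the number $L^3$ of distinguishable orientations. Its main ingredient is deterministic. We prove that a bounded number of moments of the projection images determine a generic volume in a bi-Lipschitz way, with distortion independent of the resolution (Theorem \ref{thm:stable}). This gives the upper bounds in both models. The difference between them is that a moment can be read from the scattered wave with variance smaller by a factor $L^3$.

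These are statements about information in an idealized model. As in (\ref{eq:gauss}) with pure shot noise, we ignore solvent, inelastic scattering and detector imperfections. The optimal measurement in (b) acts jointly on many particles and is far beyond present instruments. We make no claim of computational efficiency.

\subsection{Further related literature}

The link between moments and high-noise sample complexity was developed for general group actions in \cite{APS,BBKNPW}, and the likelihood for cryo-EM was studied in \cite{FLSWX}. Recovery of generic volumes from three moments is proved in \cite{Balanov} under a condition on the radial shells. These results hold the bandlimit fixed.

In incoherent optical imaging, sorting light into modes before counting improves the estimation of moments of a small source \cite{TNL,Tsang,ZJ}. The change of exponent in fixed dimension (Proposition \ref{prop:fixed}) is essentially this phenomenon, and we include it for context. The gain in the dimension, which is our subject, persists at constant signal-to-noise ratio and requires different arguments. In electron microscopy, \cite{Troiani} proposed sorting by angular momentum to discriminate between given molecules. Multi-pass and quantum-computational schemes \cite{Koppell,Okamoto} change the illumination, which we leave as it is.

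Several of our tools have earlier sources. Recovery of phases from sheared products appears in \cite{KT,IW}. Lemma \ref{lem:affine} is a linearity test in the spirit of \cite{BLR,ET}, and Lemma \ref{lem:lines} is a quantitative form of the common lines principle \cite{SS}. Lemma \ref{lem:select} is a variant of the best-observable selection theorem of \cite[Theorem A.2]{COPW}, and we do not count it as a contribution. Our proof of it combines progressive mixtures \cite{JRT} with the measurement of \cite{BT}. The lower bounds use the hypercube of \cite{DFZ} and the $\chi^2$ expansion of \cite{BNR}.

\subsection{Outline}

Section \ref{sec:model} defines the measurements and states the results, and Section \ref{sec:prelim} collects preliminaries. The upper bounds for MRA and for cryo-EM are shown in Sections \ref{sec:mra} and \ref{sec:cryo}, and all lower bounds in Section \ref{sec:lower}. The longer proofs are in the appendices.

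\subsection{Notation}

We write $\|\cdot\|$ for Euclidean, $L^2$ and Hilbert--Schmidt norms, and $\|\cdot\|_\op$ for the operator norm. In $\R^3$, and for values of vector-valued functions, the norm is $|\cdot|$. Integrals over the circle, the sphere $\mathbb S^2$ and $\SO$ use the uniform probability measures. The distance from $u\in\R$ to $2\pi\mathbb Z$ is $|u|_{\mathbb T}$. Constants $C,c>0$ may change from line to line, and depend only on the parameters declared fixed.

\section{Model and main results}\label{sec:model}

{\bf Measurements.} Each particle has a clean image $x=A_g\theta\in\R^D$, with an independent uniform rotation $g$. In the weak-phase approximation, a dose of $1/(4\sigma^2)$ quanta per unit area produces a scattered wave of amplitude $a=x/(2\sigma)$. A wave of amplitude $a\in\C^D$ is the coherent state
\[\Psi(a)=e^{-\|a\|^2/2}\bigoplus_{n\ge0}\frac{a^{\otimes n}}{\sqrt{n!}}\ \in\ \mathcal F=\bigoplus_{n\ge0}\mathrm{Sym}^n(\C^D),\]
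where $n$ is the number of quanta. The coordinates of $a$ are called modes. Averaging over $g$, one particle is described by the operator
\[\rho_\theta=\int\Psi\Big(\frac{A_g\theta}{2\sigma}\Big)\Psi\Big(\frac{A_g\theta}{2\sigma}\Big)^*\,dg.\]
A \emph{measurement} of $N$ particles is a positive operator-valued measure $\mathsf M$ on $\mathcal F^{\otimes N}$, and its outcome has law $\Tr(\rho_\theta^{\otimes N}\mathsf M(\cdot))$. This covers adaptive and joint measurements, and any estimator computed from their outcomes. The following operations are standard \cite{Weedbrook}.
\begin{enumerate}[(M1)]
\item (Linear optics) For any complex matrix $U$ with $\|U\|_\op\le1$ and any vector $a^\circ$, the wave $a$ can be converted into the wave $Ua+a^\circ$.
\item (Counting) Counting quanta in each mode gives independent Poisson variables with means $|a_j|^2$.
\item (Phase contrast) There is a measurement of $a=x/(2\sigma)$ whose outcome is $x+\sigma\varepsilon$.
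\end{enumerate}
One obtains (M3) by adding a bright reference $B$ to each mode and counting, since the counts satisfy $\sigma(n_j-B^2)/B\to\mathcal N(x_j,\sigma^2)$ as $B\to\infty$. Thus $\sigma$ has the same meaning as in (\ref{eq:gauss}).

A \emph{counting measurement} applies (M1) and then (M2) to each particle separately, with $U,a^\circ$ chosen in advance, possibly at random. It is an ordinary Poisson experiment. For a signal class and a distance $\dist$, let $\cR^{\rm all}$, $\cR^{\rm count}$ and $\cR^{\rm Gauss}$ denote
\[\inf\ \sup_\theta\ \E_\theta\big[\dist(\hat\theta,\theta)^2\big],\]
with the infimum over estimators based on any measurement, on a counting measurement, and on (M3), respectively. Let $\cR^{\rm oracle}$ be the value over all measurements when the rotations are revealed beforehand. Then $\cR^{\rm oracle}\le\cR^{\rm all}\le\min(\cR^{\rm count},\cR^{\rm Gauss})$.

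\medskip
{\bf Multi-reference alignment.} The signal is a vector of Fourier coefficients $\theta=(r_ke^{i\phi_k})_{k=1}^K\in\C^K$, identified with $\R^{2K}$. Rotation by $\alpha$ acts as $A_\alpha\theta=(e^{ik\alpha}\theta_k)_{k=1}^K$. We use the distance and the class of \cite{DFZ},
\[\dist(\theta,\theta')=\min_\alpha\|\theta-A_\alpha\theta'\|,\qquad
\Theta_\beta=\{\theta:\ \underline c\,k^{-\beta}\le r_k\le\bar c\,k^{-\beta}\text{ for }k=1,\dots,K\}.\]

\begin{Theorem}[Minimax risk for MRA]\label{thm:mra}
Fix $\beta\in[0,\frac12)$ and $0<\underline c\le\bar c$. Over $\Theta_\beta$, for all $K\ge2$, $N\ge1$ and $\sigma>0$,
\[\cR^{\rm all}\asymp\cR^{\rm count}\asymp\min\Big\{K^{1-2\beta},\ \frac{K\sigma^2+K^{2\beta}\sigma^4}{N}\Big\}.\]
\end{Theorem}

{\bf Cryo-EM.} We use the spherical shell model of \cite{BBKNPW}. A volume is a function $\theta:\mathbb S^2\to\R^S$ whose coordinates are polynomials of degree at most $L$, so there are $d=S(L+1)^2$ parameters. The vector $\theta(\omega)$ lists the real (Hartley) form of the Fourier transform at $S$ radii along the ray $\omega$. By the Fourier slice theorem, the image in orientation $g\in\SO$ is the restriction to a great circle,
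\[(A_g\theta)(t)=\theta(ge_t),\qquad e_t=(\cos t,\sin t,0).\]
Volumes and images carry their $L^2$ norms, so $D=S(2L+1)$ and $\int\|A_g\theta\|^2dg=\|\theta\|^2$. The law of the image is unchanged by rotating or reflecting $\theta$, and we set
\[\dist(\theta,\theta')=\min_{R\in \mathrm O(3)}\|\theta-\theta'\circ R\|.\]
For $b>0$, let $\cV_b$ be the class of volumes such that, for all $\omega,\omega'\in\mathbb S^2$,
\begin{equation}\label{eq:class}
\big||\theta(\omega)|^2-1\big|\le L^{-b},\qquad
|\langle\theta(\omega),\theta(\omega')\rangle|\le\frac{|\theta(\omega)|\,|\theta(\omega')|}{(1+L^2|\omega-\omega'|^2)^{b}}.
\end{equation}
Thus all rays carry about the same energy, and different rays decorrelate beyond the resolution $1/L$ at some polynomial rate. This class is generic in the following sense. Call $Z$ a \emph{Gaussian volume} if its $d_0=SL(L+2)$ orthonormal spherical harmonic coefficients of degrees $1,\dots,L$ are i.i.d.\ $\mathcal N(0,1/d_0)$, and those of degree $0$ vanish.

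\begin{Proposition}\label{prop:generic}
There is a universal $b_0\in(0,\frac14]$ such that $\P[Z\in\cV_{b_0}]\to1$ as $L\to\infty$, uniformly over $S\ge L$.
\end{Proposition}

\begin{Theorem}[Minimax risk for cryo-EM]\label{thm:cryo}
Fix $\sigma>0$ and $b\in(0,b_0]$. There are constants $C,c,L_0>0$ such that over $\cV_b$, for all $S\ge L\ge L_0$ and $N\ge1$,
\begin{enumerate}[(a)]
\item $\displaystyle c\min\Big\{1,\frac dN\Big\}\le\cR^{\rm oracle}\le\cR^{\rm all}\le C\min\Big\{1,\frac dN\Big\}$,
\item $\displaystyle c\min\Big\{1,\frac{dL^3}{N\log L}\Big\}\le\cR^{\rm Gauss}\le C\min\Big\{1,\frac{dL^3}{N}\Big\}$.
\end{enumerate}
\end{Theorem}

Here each image has norm close to $1$, so fixing $\sigma$ fixes its total signal-to-noise ratio. This corresponds to the edge of the high-noise regime in (\ref{eq:dfz}). For $S\asymp L$, reconstruction to a small constant error needs about $L^6$ Gaussian images, but only order $L^3$ optimally measured particles.

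For completeness, we also record what happens in fixed dimension for an arbitrary law of the clean image.

\begin{Proposition}\label{prop:fixed}
Fix a ball in $\R^D$ and an integer $p\ge1$. Let $\pi,\pi'$ be laws for the clean image on this ball, and let $\sigma\ge1$.
\begin{enumerate}[(a)]
\item A counting measurement estimates all moments of $\pi$ of order at most $2p$ with mean squared error at most $C\sigma^{2p}/N$.
\item If $\pi,\pi'$ have the same moments up to order $2p-2$, then for any measurement of $N$ particles, the two laws of the outcome are within total variation distance $C\sqrt N\sigma^{-p}$.
\end{enumerate}
\end{Proposition}

So when $m$ moments are needed, the Gaussian sample complexity $\sigma^{2m}$ becomes $\sigma^{2\lceil m/2\rceil}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bounds valid for every measurement}

For positive trace-class operators, let $d_B(\rho,\rho')$ be the infimum of $\|X-X'\|$ over factorizations $\rho=XX^*$ and $\rho'=X'X'^*$. This is the Bures metric \cite{Bures}. If $\rho,\rho'$ have unit trace, then $X,X'$ are purifications of them. The outcome laws $P,P'$ of any measurement of $N$ copies then have total variation distance at most $(1-|\langle X,X'\rangle|^{2N})^{1/2}\le\sqrt N\|X-X'\|$. Hence
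\begin{equation}\label{eq:tv}
D_{\rm TV}(P,P')\le\sqrt N\,d_B(\rho,\rho').
\end{equation}

We also use Holevo's bound: the mutual information between a random pure state and the outcome of a measurement is at most the entropy of the average state \cite{YO}. On $d$ modes, the operator acting as $2^{-n-d}$ on the $n$-quantum space has unit trace. Nonnegativity of relative entropy with respect to this operator shows that, for a random wave $a$ in a fixed $d$-dimensional subspace,
\begin{equation}\label{eq:holevo}
I(a;\text{outcome})\le(d+\E\|a\|^2)\log2.
\end{equation}

\subsection{Complex representation}

For MRA, a unitary change of modes writes the wave of a particle as
\begin{equation}\label{eq:modes}
a_k=\frac{\theta_ke^{ik\alpha}}{\sqrt8\,\sigma},\qquad a_{-k}=\overline{a_k},\qquad k=1,\dots,K.
\end{equation}

\subsection{Geometry of projection images}

Let $\theta\in\cV_b$ and $x_g=A_g\theta$. Set
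\[\eta=L^{-b},\qquad [u]=\min(1,L|u|),\qquad\kappa(g,h)=\langle x_g,x_h\rangle,\qquad V_q=L^{-3}q^{-3/2}.\]
We always take $L$ large enough that $\eta\le\frac12$. Let $\tau=\tau(g,h)$ be $L$ times the angle of the rotation $g^{-1}h$. For a skew-symmetric matrix $\xi$, write $|\xi|=\|\xi\|_\op$ and $\partial_\xi x_g=\frac{d}{ds}x_{g\exp(s\xi/L)}|_{s=0}$. For uniform $g,t,t'$, the angle $\vartheta$ between $ge_t$ and $ge_{t'}$ is uniform on $[0,\pi]$. Therefore
\begin{equation}\label{eq:pairs}
(ge_t,ge_{t'})\ \text{ has density }\ \frac{2}{\pi\sin\vartheta}\ \text{ with respect to }d\omega\,d\omega'.
\end{equation}

\begin{Lemma}\label{lem:geom}
The following hold with constants $C,c$ depending only on $b$.
\begin{enumerate}[(a)]
\item $c[\omega-\omega']\le|\theta(\omega)-\theta(\omega')|\le C[\omega-\omega']$.
\item If $h=g\exp(\xi/L)$, then $\|x_h-x_g\|\le C|\xi|$ and $\|x_h-x_g-\partial_\xi x_g\|\le C|\xi|^2$. Moreover $\|\partial_\xi x_g\|\ge c|\xi|$ and $|\langle x_g,\partial_\xi x_g\rangle|\le\eta|\xi|$.
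\item For any volume $v$ and $r\in\SO$, $\int\|A_{hr}v-A_hv\|^2dh\le\tau(I,r)^2\|v\|^2$. If $|v|\le3$ everywhere, then $\int\|A_gv\|^4dg\le C\|v\|^3$.
\item There are an integer $m_0\ge2$ and functions $k_q$, depending only on $b$, such that for $q\ge m_0$ and $L\ge L_0(b,q)$,
\[|\kappa(g,h)|^q\le k_q(\tau),\qquad\int\tau^jk_q(\tau)\,dh\le Cq^{-j/2}V_q\quad(0\le j\le3).\]
Also, for each $g$, we have $\kappa(g,h)\ge1-1/q$ on a set of $h$ of measure at least $cV_q$.
\end{enumerate}
\end{Lemma}

We will use part (d) through Schur's test: a symmetric kernel $k\ge0$ whose row integrals are at most $V$ satisfies $\iint k(g,h)f(g)f'(h)\le V\|f\|\|f'\|$. In particular, for $\theta_1,\dots,\theta_q\in\cV_b$ and any scalar- or tensor-valued function $u_g$, expanding the square gives
\begin{equation}\label{eq:schur}
\Big\|\int A_g\theta_1\otimes\dots\otimes A_g\theta_q\otimes u_g\,dg\Big\|^2\le\iint k_q(\tau)\|u_g\|\|u_h\|\le CV_q\int\|u_g\|^2dg.
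\end{equation}

\section{Interferometric estimator for MRA}\label{sec:mra}

In this section we prove the upper bound of Theorem \ref{thm:mra}. We condition on the rotations throughout, so this bound does not require them to be uniform.

\subsection{The measurement}

Set
\[Q=K+1,\quad\Lambda=\frac{Q\bar c^2K^{-2\beta}}{24\sigma^2},\quad J=\lceil\Lambda\rceil,\quad\nu=\frac{\Lambda}{QJ},\quad m=\frac{N\Lambda^2}{J},\quad\epsilon^2=\frac Qm.\]
Since $\Lambda\asymp K^{1-2\beta}/\sigma^2$ and $J\asymp1+\Lambda$,
\begin{equation}\label{eq:eps}
K^{1-2\beta}\epsilon^2\asymp(K\sigma^2+K^{2\beta}\sigma^4)/N.
\end{equation}
If $\epsilon>1$, then $\hat\theta=0$ attains the claimed rate. So assume $\epsilon\le1$. Put $f_0=1$, $\phi_0=0$, and $f_k=k^\beta\theta_k/\bar c$ for $k\ge1$, so that $\underline c/\bar c\le|f_k|\le1$. Each particle is measured as follows.
\begin{enumerate}
\item Split the wave (\ref{eq:modes}) into one part $(a_k/\sqrt3)_{k=1}^K$ and $2J$ identical \emph{pulses} $z=(\sqrt\nu f_ke^{ik\alpha})_{k=0}^K$. This is allowed by (M1), because $2J\nu|f_k|^2\le\frac23|a_k|^2$ for $k\ge1$, and $z_0$ is a known reference.
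\item Count the first part directly.
\item For each pulse, draw an independent uniform shear $s\in\{1,\dots,K\}$, and count the modes
\[\tfrac14(z_{k+s}+\zeta z_k),\qquad0\le k\le K-s,\quad\zeta\in\{1,i,-1,-i\}.\]
Their total intensity is at most $\|z\|^2/2$, so this is again allowed by (M1).
\end{enumerate}
Divide the pulses into two batches of $NJ$. If a pulse produces exactly two counts, list them in random order as $(k,\zeta)$ and $(l,\zeta')$. We then say that it has \emph{label} $(s,k,l)$, and record
\[W=\zeta\,\overline{\zeta'},\qquad v=\mathbf e_{k+s}-\mathbf e_k-\mathbf e_{l+s}+\mathbf e_l,\]
where $\mathbf e_0,\dots,\mathbf e_K$ is the standard basis of $\R^Q$. For all other pulses we set $W=0$ and $v=0$.

The mean counts $\mu_{k,\zeta}=|z_{k+s}+\zeta z_k|^2/16$ satisfy
\[\sum_\zeta\mu_{k,\zeta}=\tfrac14(|z_k|^2+|z_{k+s}|^2)\le\tfrac\nu2,\qquad\sum_\zeta\zeta\mu_{k,\zeta}=\tfrac\nu4f_{k+s}\overline{f_k}\,e^{is\alpha}.\]
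Their total $\mu_s\le\frac12$ does not depend on $\alpha$. Given $s$, the ordered pair above has probability $\frac12e^{-\mu_s}\mu_{k,\zeta}\mu_{l,\zeta'}$. The factor $e^{is\alpha}$ therefore cancels from the mean of $W$. Since $NJ\nu^2/K\asymp m/Q^3$, summing over the pulses $j$ of one batch gives
\begin{equation}\label{eq:pairmean}
\sum_j\P[j\text{ has label }(s,k,l)]\le\frac{Cm}{Q^3},\qquad
\sum_j\E\big[W_j\1\{j\text{ has label }(s,k,l)\}\big]=w_{skl}\,e^{i\langle v,\phi\rangle},
\end{equation}
with positive weights $w_{skl}\asymp m/Q^3$. Different pulses are independent.

\subsection{Estimating the phases}

From the first batch, compute the pilot estimate
\[\tilde\phi\in\arg\max_{\varphi\in\R^Q}\ \sum_j\operatorname{Re}\big(W_je^{-i\langle v_j,\varphi\rangle}\big).\]
The objective is unchanged when an affine sequence is added to $\varphi$. Accordingly, define
\[t(\psi)^2=\min_{\alpha,\gamma\in\R}\frac1Q\sum_{k=0}^K|\psi_k-\gamma-k\alpha|_{\mathbb T}^2.\]
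The following stability bound is global and holds in $\ell_2$, so no phase unwrapping is needed.

\begin{Lemma}\label{lem:affine}
For a universal constant $C$ and every $\psi\in\R^Q$,
\[t(\psi)^2\le\frac C{Q^3}\sum_{s=1}^K\sum_{k,l=0}^{K-s}\big[1-\cos(\psi_{k+s}-\psi_k-\psi_{l+s}+\psi_l)\big].\]
\end{Lemma}

\begin{Lemma}\label{lem:pilot}
$\E[t(\tilde\phi-\phi)^2]\le C\epsilon^2$.
\end{Lemma}

The pilot controls only an unweighted average error, and it leaves the constant $\gamma$ undetermined. We address both points by updating each coordinate with the second batch. For $0\le k\le K$, let
\[H_k=\sum_{j:\,k_j+s_j=k}W_je^{-i\langle v_j,\tilde\phi\rangle}+\sum_{j:\,k_j=k}\overline{W_j}\,e^{i\langle v_j,\tilde\phi\rangle},\qquad\hat\phi_k=\tilde\phi_k+\operatorname{Arg}H_k,\]
where $(s_j,k_j,l_j)$ is the label of pulse $j$, and $\operatorname{Arg}0=0$.

\begin{Lemma}\label{lem:refine}
There are random $\alpha,\gamma$ such that $\E|\hat\phi_k-\phi_k-\gamma-k\alpha|_{\mathbb T}^2\le C\epsilon^2$ for every $k=0,\dots,K$.
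\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:mra}, upper bound]
The total count $X_k$ in mode $k$ of Step 2 is Poisson with mean $Nr_k^2/(24\sigma^2)$. A Poisson variable with mean $\mu$ satisfies $\E(\sqrt X-\sqrt\mu)^2\le\E(X-\mu)^2/\mu=1$. So $\hat r_k=(24\sigma^2X_k/N)^{1/2}$ has $\E(\hat r_k-r_k)^2\le24\sigma^2/N$. Let $\hat\theta_k=\hat r_ke^{i(\hat\phi_k-\hat\phi_0)}$. As $\phi_0=0$, Lemma \ref{lem:refine} gives
\[\E\dist(\hat\theta,\theta)^2\le2\sum_{k=1}^K\Big(\E(\hat r_k-r_k)^2+r_k^2\,\E|\hat\phi_k-\hat\phi_0-\phi_k-k\alpha|_{\mathbb T}^2\Big)\le\frac{CK\sigma^2}N+CK^{1-2\beta}\epsilon^2.\]
Now apply (\ref{eq:eps}).
\end{proof}

\section{Method-of-moments estimator for cryo-EM}\label{sec:cryo}

\subsection{Stability of the moments}

For $\lambda\in[0,1]$, define the weighted moment tensors
\[T_p(\theta)=\int w(A_g\theta)\,(A_g\theta)^{\otimes p}\,dg,\qquad w(x)=e^{-\lambda(\|x\|^2-1)}.\]
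The case $\lambda=0$ gives the ordinary moments. The case $\lambda=1/(4\sigma^2)$ gives, up to known factors, the blocks of $\rho_\theta$.

\begin{Theorem}\label{thm:stable}
There are $m_1,L_0,C,c$, depending only on $b$, such that for $L\ge L_0$, $\lambda\in[0,1]$ and $\theta,\theta'\in\cV_b$,
\[c\,\dist(\theta,\theta')\le L^{3/2}\max_{2m_0\le p\le2m_1}\|T_p(\theta)-T_p(\theta')\|\le C\,\dist(\theta,\theta').\]
\end{Theorem}

The images $\{x_g\}$ form a three-dimensional manifold. For a large constant $p$, the kernel $\kappa^p$ is concentrated on a scale at which this manifold is nearly flat. We use this to show that $T_p$ detects any displacement of the images away from the manifold. The next lemma shows that a change of the volume cannot merely slide the images along it.

\begin{Lemma}\label{lem:lines}
For $\theta,\theta'\in\cV_b$, we have $\displaystyle\dist(\theta,\theta')^2\le C\int\min_h\|A_g\theta'-A_h\theta\|^2\,dg$.
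\end{Lemma}

\subsection{Least squares from noncommuting observables}

Different functionals of $\rho_\theta$ cannot in general be measured on the same particles, so an empirical least-squares objective is not available. The next lemma is a substitute. It also applies to a classical model, reading $O_W$ as a function of the observation and $\Tr(\rho_\theta\,\cdot)$ as expectation.

\begin{Lemma}\label{lem:ls}
Let $\theta\mapsto\mu_\theta$ map a parameter set into a Euclidean space, with image $\mathcal M$. Suppose that:
\begin{enumerate}[(i)]
\item For each vector $W$ there is a bounded self-adjoint operator $O_W$ such that $\Tr(\rho_\theta O_W)=\langle W,\mu_\theta\rangle$ and $\Tr(\rho_\theta O_W^2)\le s^2\|W\|^2$ for all $\theta$.
\item For all $r\ge\epsilon>0$, a ball of radius $r$ centered in $\mathcal M$ contains at most $(C_0r/\epsilon)^d$ points of any $\epsilon$-separated subset of $\mathcal M$.
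\end{enumerate}
Then some measurement of $N$ copies satisfies $\E_\theta\|\mu_{\hat\theta}-\mu_\theta\|^2\le Cs^2d/N$ for all $\theta$, where $C$ depends only on $C_0$. In the classical case $O_W$ need not be bounded.
\end{Lemma}

\subsection{Proof of Theorem \ref{thm:cryo}, upper bounds}

The estimator $0$ has risk at most $2$, so it suffices to prove the bounds $Cd/N$ and $CdL^3/N$.

For (a), attenuating the wave by (M1) allows us to assume that $\lambda=1/(4\sigma^2)\le1$. Let $\Pi$ project onto the part of $\mathcal F$ with $m_0\le n\le m_1$ quanta, and take $\mu_\theta=\Pi\rho_\theta\Pi$. Its $(i,j)$ block is the tensor
\[e^{-\lambda}\,\frac{\lambda^{(i+j)/2}}{\sqrt{i!\,j!}}\;T_{i+j}(\theta).\]
Theorem \ref{thm:stable} therefore gives
\begin{equation}\label{eq:bilip}
\|\mu_\theta-\mu_{\theta'}\|\asymp L^{-3/2}\dist(\theta,\theta').
\end{equation}
This implies (ii). Indeed, the points in question have representatives in a ball of radius $CL^{3/2}r$ in $\R^d$, and these are $cL^{3/2}\epsilon$-separated.

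To check (i), write $\mu_\theta=XX^*$, where $Xu=\int u(g)\,\Pi\Psi(x_g/2\sigma)\,dg$ for $u\in L^2(\SO)$. Applying (\ref{eq:schur}) for each $n\in[m_0,m_1]$ yields $\|\mu_\theta\|_\op=\|X\|_\op^2\le CL^{-3}$. For self-adjoint $W=\Pi W\Pi$, take $O_W=W$. Then
\[\Tr(\rho_\theta W^2)\le\|\mu_\theta\|_\op\|W\|^2\le CL^{-3}\|W\|^2.\]
So Lemma \ref{lem:ls} applies with $s^2=CL^{-3}$. This factor cancels the one in (\ref{eq:bilip}), and $\E\dist(\hat\theta,\theta)^2\le Cd/N$.

For (b), take $\lambda=0$ and $\mu_\theta=(T_p(\theta))_{2m_0\le p\le2m_1}$. Then (\ref{eq:bilip}) and (ii) hold as before. Let
\[O_W(y)=\sum_p\big\langle W_p,\ \E_z(y+i\sigma z)^{\otimes p}\big\rangle,\qquad z\sim\mathcal N(0,I).\]
For $y=x+\sigma\varepsilon$, the inner tensor is a sum of $2^p$ permutations of tensors $\sigma^jx^{\otimes(p-j)}\otimes\mathrm{He}_j(\varepsilon)$. The Hermite tensors $\mathrm{He}_j$ have mean zero for $j\ge1$, and $\E\langle U,\mathrm{He}_j(\varepsilon)\rangle^2\le j!\|U\|^2$ for every tensor $U$. So (i) holds with $s^2=C$, and $\E\dist(\hat\theta,\theta)^2\le CdL^3/N$. \qed

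\section{Minimax lower bounds}\label{sec:lower}

\subsection{Multi-reference alignment}

Fix the magnitudes $r_k=\underline c\,k^{-\beta}$. Let $\lambda_k=|a_k|^2$ for the modes (\ref{eq:modes}), and let $\lambda=\sum_{0<|k|\le K}\lambda_k\asymp K^{1-2\beta}/\sigma^2$. The next lemma reflects the fact that a single quantum carries no information about the phases.

\begin{Lemma}\label{lem:bures}
If $\theta'$ is obtained from $\theta$ by adding $\varphi$ to one phase $\phi_k$ with $k>K/2$, then
\[d_B(\rho_\theta,\rho_{\theta'})^2\le C\varphi^2\min(\lambda,\lambda^2)/K.\]
\end{Lemma}
\begin{proof}
Let $\Psi_\theta$ be the state at $\alpha=0$. Expand it in the orthonormal basis indexed by the occupation numbers $(n_j)$ of the modes. The squared moduli of its coefficients form the law of independent $n_j\sim\mathrm{Poisson}(\lambda_j)$. Passing to $\theta'$ multiplies each coefficient by $e^{i\varphi(n_k-n_{-k})}$, and a rotation multiplies it by $e^{i\alpha P}$, where $P=\sum_jjn_j$.

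Hence $\rho_\theta=\sum_s(\Pi_s\Psi_\theta)(\Pi_s\Psi_\theta)^*$, where $\Pi_s$ projects onto $\{P=s\}$. In this factorization each column $\Pi_s\Psi_\theta$ may be multiplied by an arbitrary phase. So for any function $h:\mathbb Z\to\R$,
\[d_B(\rho_\theta,\rho_{\theta'})^2\le\|\Psi_\theta-e^{-i\varphi h(P)}\Psi_{\theta'}\|^2\le\varphi^2\,\E Y^2,\qquad Y=n_k-n_{-k}-h(P).\]
The choice $h=0$ gives $\E Y^2=2\lambda_k\le C\lambda/K$.

Next choose $h(P)=\1\{P=k\}-\1\{P=-k\}$, and let $n=\sum_jn_j$. Then $Y=0$ when $n\le1$, so by symmetry
\[\E Y^2\le8\,\E[n_k^2\1\{n\ge2\}]+8\,\P[P=k,\ n\ge2].\]
The first expectation is at most $2\E[n_k(n-1)]=2\lambda_k\lambda$. Given $n$, the modes of the quanta are i.i.d.\ with probabilities $\lambda_j/\lambda$. If they sum to $k$, then one of them has $|j|\ge K/(2n)$, and its value is determined by the others. Thus
\[\P[P=k\mid n]\le n\max_{|j|\ge K/(2n)}\lambda_j/\lambda\le Cn^2/K.\]
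Since $\E[n^2\1\{n\ge2\}]\le2\lambda^2$, we obtain $\E Y^2\le C\lambda^2/K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mra}, lower bound]
Let $K'=\lceil K/2\rceil$ and $0<\varphi\le1$. For $z\in\{0,1\}^{\{K'+1,\dots,K\}}$, let $\theta^z$ have phases $\phi_k^z=0$ for $k\le K'$ and $\phi^z_k=z_k\varphi$ for $k>K'$. Given $z,z'$ and $\alpha$, put $u_k=|e^{i(\phi_k^z+k\alpha)}-e^{i\phi_k^{z'}}|$. For $k>K'$,
\[|e^{i\phi_k^z}-e^{i\phi_k^{z'}}|\le u_k+|e^{ik\alpha}-1|\le u_k+u_{\lfloor k/2\rfloor}+u_{\lceil k/2\rceil}.\]
Squaring and summing gives $\dist(\theta^z,\theta^{z'})^2\ge cK^{-2\beta}\varphi^2H(z,z')$, where $H$ is the Hamming distance.

Fix any measurement, with outcome laws $P_z$. Assouad's lemma \cite[Lemma 2]{CZ} bounds its maximal risk from below by
\[\frac{K-K'}8\cdot\min_{z\ne z'}\frac{\dist(\theta^z,\theta^{z'})^2}{H(z,z')}\cdot\min_{H(z,z')=1}\big(1-D_{\rm TV}(P_z,P_{z'})\big).\]
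Take $\varphi^2=\min\{1,cK/(N\min(\lambda,\lambda^2))\}$ with $c$ small. By (\ref{eq:tv}) and Lemma \ref{lem:bures}, the last factor is at least $\frac12$. The risk is then at least $cK^{1-2\beta}\varphi^2$, which is the claimed rate.
\end{proof}

The bound with $h=0$ also holds given the rotations. So $\cR^{\rm oracle}\asymp\min\{K^{1-2\beta},K\sigma^2/N\}$, which is the rate of the Gaussian measurement with known rotations.

\subsection{Cryo-EM}

Let $p_\theta$ be the density of one Gaussian image.

\begin{Lemma}\label{lem:prior}
In the setting of Theorem \ref{thm:cryo}, there are constants $\delta_1,c_1,C>0$ with the following property. For every $\delta\in(0,\delta_1]$ there is a prior $\nu$ on $\cV_b$, supported in a Euclidean ball of radius $2\delta$, such that
\begin{enumerate}[(a)]
\item $\nu\{\theta:\dist(\theta,\hat\theta)\le c_1\delta\}\le e^{-4d}$ for every volume $\hat\theta$,
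\item $\iint D_{\rm KL}(p_\theta\|p_{\theta'})\,d\nu(\theta)\,d\nu(\theta')\le C\delta^2L^{-3}\log L$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:cryo}, lower bounds]
Let $\theta\sim\nu$. By Fano's inequality and part (a) of the lemma,
\[\P[\dist(\theta,\hat\theta)\le c_1\delta]\le\frac{I(\theta;\hat\theta)+\log2}{4d}.\]
So the risk is at least $c_1^2\delta^2/4$ whenever $I(\theta;\hat\theta)\le2d$. For Gaussian images, part (b) gives $I(\theta;\hat\theta)\le CN\delta^2L^{-3}\log L$, and we take $\delta^2=\min\{\delta_1^2,cdL^3/(N\log L)\}$.

For the oracle, condition on the rotations, which are independent of $\theta$. The $N$ particles together form one wave of amplitude $(A_{g_j}\theta/2\sigma)_{j=1}^N$. Let $\theta_0$ be the center of the ball. Subtracting a known amplitude is reversible, so we may replace $\theta$ here by $\theta-\theta_0$. The resulting wave lies in a subspace of dimension at most $d$. Its squared norm, averaged over $\theta$ and the rotations, is at most $N\delta^2/\sigma^2$. Then (\ref{eq:holevo}) gives $I(\theta;\hat\theta)\le d+N\delta^2/\sigma^2$, and we take $\delta^2=\min\{\delta_1^2,d\sigma^2/N\}$.
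\end{proof}

\appendix

\section{Proofs for the interferometric estimator}

\begin{proof}[Proof of Lemma \ref{lem:affine}]
Let $u_k=e^{i\psi_k}$. It suffices to show $t(\psi)^2\le C\mathcal E$, where
\[\mathcal E=Q^{-3}\sum_{s,k,l}|u_{k+s}\overline{u_k}-u_{l+s}\overline{u_l}|^2.\]
Set $D_s=\min_{|\chi|=1}\sum_{k=0}^{K-s}|u_{k+s}-\chi u_k|^2$, with minimizer $\chi_s$. Trying $\chi=u_{l+s}\overline{u_l}$ and averaging over $l$ gives $\sum_{s\le Q/2}D_s\le2Q^2\mathcal E$. Since $Q\ge3$, the interval $[Q/4,Q/2]$ contains at least $Q/6$ integers. One of them, say $q$, has $D_q\le12Q\mathcal E$. Adding a linear sequence to $\psi$ does not change $t(\psi)$, $\mathcal E$ or $D_s$, so we may assume $\chi_q=1$.

Let $\tilde u$ be the $q$-periodic extension of $u_0,\dots,u_{q-1}$. As $Q\le4q$,
\begin{equation}\label{eq:periodic}
\sum_{k=0}^K|u_k-\tilde u_k|^2\le9D_q\le CQ\mathcal E.
\end{equation}
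Consider the cyclic autocorrelations $R_s=q^{-1}\sum_{k<q}\tilde u_{k+s}\overline{\tilde u_k}$. We have $R_0=1$. For $1\le s<q$, all indices $k+s$ are below $2q\le Q$, so
\[1-|R_s|\le\frac1{2q}\sum_{k<q}|\tilde u_{k+s}-\chi_s\tilde u_k|^2\le\frac{D_s+9D_q}q.\]
Therefore $q^{-1}\sum_{s<q}|R_s|^2\ge1-C\mathcal E$. Let $\hat u_j=q^{-1}\sum_{k<q}\tilde u_ke^{-2\pi ijk/q}$. By Parseval's identity, $\sum_j|\hat u_j|^2=1$ and
\[q^{-1}\sum_{s<q}|R_s|^2=\sum_j|\hat u_j|^4\le\max_j|\hat u_j|.\]
For the maximizing $j$ and $\gamma=\operatorname{Arg}\hat u_j$, this yields
\[q^{-1}\sum_{k<q}|\tilde u_k-e^{i(\gamma+2\pi jk/q)}|^2=2-2|\hat u_j|\le C\mathcal E.\]
Both sequences are $q$-periodic, so the same bound holds for the average over $0\le k\le K$. Combining this with (\ref{eq:periodic}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $t=t(\tilde\phi-\phi)$, and write
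\begin{equation}\label{eq:pilotrep}
\tilde\phi_k=\phi_k+\psi_k+\gamma+k\alpha\pmod{2\pi},\qquad\|\psi\|^2=Qt^2.
\end{equation}
For $u\in\R^Q$, define
\[G(u)=\sum_j\operatorname{Re}\big(W_je^{-i\langle v_j,\phi\rangle}(e^{-i\langle v_j,u\rangle}-1)\big).\]
Optimality of $\tilde\phi$ gives $G(\psi)\ge0$. For fixed $u$, (\ref{eq:pairmean}) and Lemma \ref{lem:affine} give $\E G(u)\le-cm\,t(u)^2$.

Let $F(r)=\sup_{\|u\|\le r\sqrt Q}|G(u)-\E G(u)|$. Each summand of $G$ is a $1$-Lipschitz function of $\langle v_j,u\rangle$ that vanishes at zero. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give, for independent signs $\varsigma_j$,
\[\E F(r)^4\le Cr^4Q^2\,\E\Big\|\sum_j\varsigma_jv_j\Big\|^4\le Cr^4Q^2\,\E\Big(\sum_j\|v_j\|^2\Big)^2\le Cr^4Q^2m^2.\]
In the last step, $\|v_j\|\le4$, and the number of labeled pulses is a sum of independent indicators with mean at most $Cm$, where $m\ge1$. If $r/2<t\le r$, then $F(r)\ge cmr^2$. By Markov's inequality this has probability at most $C\epsilon^4/r^4$. Summing over $r=2^j\epsilon$ gives $\E t^2\le\epsilon^2+C\epsilon^2\sum_{j\ge1}4^{-j}$.
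\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
Condition on the first batch, and take $\psi,\alpha,\gamma$ from (\ref{eq:pilotrep}). A label contributing to $H_k$ is determined by an index $k'\ne k$, which fixes $s=|k-k'|$, and an index $0\le l\le K-s$. There are between $KQ/2$ and $Q^2$ such labels. So their weights in (\ref{eq:pairmean}) have sum $w\asymp m/Q$, and $H_k$ has variance at most $Cm/Q$.

A label contributes to $e^{i\psi_k}\E H_k$ its weight times a phase $e^{i(\psi_{k'}\pm(\psi_{l+s}-\psi_l))}$. Hence
\[|e^{i\psi_k}\E H_k-w|\le\frac{Cm}{Q^3}\sum_{k',l}\big(|\psi_{k'}|+|\psi_l|+|\psi_{l+s}|\big)\le\frac{Cm}Q\,t.\]
It follows that $\E|e^{i\psi_k}H_k/w-1|^2\le C(t^2+\epsilon^2)$. Now $\hat\phi_k-\phi_k-\gamma-k\alpha$ is an argument of $e^{i\psi_k}H_k/w$, and any argument $u$ of a complex number $z$ satisfies $|u|_{\mathbb T}\le\pi|z-1|$. Averaging over the first batch with Lemma \ref{lem:pilot} finishes the proof.
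\end{proof}

\section{Proofs for the cryo-EM upper bounds}

\subsection{Geometry and common lines}

We will use the following elementary fact. If a function on $(0,\infty)$ satisfies
\begin{equation}\label{eq:elem}
0\le f(u)\le\min\{1-c\min(1,u^2),\ Cu^{-c}\},\quad\text{then}\quad f(u)\le(1+u^2)^{-c'},
\end{equation}
where $c'>0$ depends only on $C,c$.

\begin{proof}[Proof of Lemma \ref{lem:geom}]
On a great circle, $\theta$ is a trigonometric polynomial of degree at most $L$. The same is true of $s\mapsto A_{g\exp(s\xi)}v$ for $|\xi|=1$ and any volume $v$. Bernstein's inequality for derivatives then gives the upper bound in (a) and the first two bounds in (b). Applied to $\|x_g\|^2-1$, which has degree at most $2L$ and is bounded by $\eta$, it gives the last bound in (b). Parseval's identity in $s$, integrated over $g$, gives the first bound in (c). The lower bound in (a) follows from (\ref{eq:class}) and $|u-u'|^2\ge2|u||u'|-2\langle u,u'\rangle$.

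For the second bound in (c), write $\int\|A_gv\|^4dg=\E[|v(ge_t)|^2|v(ge_{t'})|^2]$. The event $\sin\vartheta\le\|v\|$ depends only on $t,t'$ and has probability at most $C\|v\|$, so it contributes at most $C\|v\|^3$. By (\ref{eq:pairs}), its complement contributes at most $\|v\|^4/\|v\|$.

If the axis of $g^{-1}h$ has azimuth $t_0$, then $L|ge_t-he_t|\ge\frac2\pi\tau|\sin(t-t_0)|$. Combining this with (a) and letting $\tau\to0$ gives $\|\partial_\xi x_g\|\ge c|\xi|$. Combining it with (\ref{eq:class}) gives
\[|\kappa(g,h)|\le(1+\eta)\int\Big(1+\tfrac4{\pi^2}\tau^2\sin^2t\Big)^{-b}dt\le(1+\eta)(1+\tau^2)^{-b_1}\]
for some $b_1>0$, by (\ref{eq:elem}). Take $m_0=\max(2,\lceil4/b_1\rceil)$ and $k_q(\tau)=2(1+\tau^2)^{-b_1q}$, and let $L$ be so large that $\eta\le1/(2q)$. Then $|\kappa|^q\le k_q(\tau)$. For uniform $h$, the variable $\tau$ has density comparable to $\tau^2/L^3$ on $[0,\pi L]$. The integral bounds in (d) now follow from the beta integral
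\[\int_0^\infty\tau^{2+j}(1+\tau^2)^{-b_1q}\,d\tau\le Cq^{-(3+j)/2}.\]
Finally, (b) gives $\kappa(g,h)\ge1-\eta-C\tau^2$, which is at least $1-1/q$ when $\tau\le cq^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lines}]
Call the integral $\epsilon^2$. As $\dist(\theta,\theta')\le3$, we may assume that $\epsilon$ is below a small constant. Choose measurably a minimizer $h(g)$, and a point $\Phi(\omega)\in\mathbb S^2$ minimizing $|\theta'(\omega)-\theta(\cdot)|$. Put $e(g,t)=|\theta'(ge_t)-\theta(h(g)e_t)|$, so that $\iint e^2=\epsilon^2$. By the choice of $\Phi$,
\[\int|\theta'(\omega)-\theta(\Phi(\omega))|^2d\omega\le\epsilon^2,\qquad|\theta(\Phi(ge_t))-\theta(h(g)e_t)|\le2e(g,t).\]
Lemma \ref{lem:geom}(a) then gives $[\Phi(ge_t)-h(g)e_t]\le Ce(g,t)$.

We show that $\Phi$ is close to an isometry. Let
\[\Delta(\omega,\omega')=\big[\langle\Phi(\omega),\Phi(\omega')\rangle-\langle\omega,\omega'\rangle\big].\]
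Since $g$ and $h(g)$ preserve inner products, $\Delta(ge_t,ge_{t'})\le C(e(g,t)+e(g,t'))$. The density in (\ref{eq:pairs}) is at least $2/\pi$, so $\iint\Delta^2\,d\omega\,d\omega'\le C\epsilon^2$. Averaging over the triples with $|\det(\omega_1,\omega_2,\omega_3)|\ge\frac12$, we find one such triple with
\[\sum_{i<j}\Delta(\omega_i,\omega_j)^2+\sum_i\int\Delta(\omega_i,\omega)^2d\omega\le C\epsilon^2.\]
As $\epsilon$ is small, the Gram matrices of $(\omega_i)$ and $(\Phi(\omega_i))$ differ by at most $C\epsilon/L$. The orthogonal polar factor $R$ of the linear map $\omega_i\mapsto\Phi(\omega_i)$ therefore satisfies $|R\omega_i-\Phi(\omega_i)|\le C\epsilon/L$. Taking inner products of $\Phi(\omega)-R\omega$ with the well-conditioned basis $(R\omega_i)$, we get
\[[\Phi(\omega)-R\omega]\le C\sum_i\Delta(\omega_i,\omega)+C\epsilon.\]
By Lemma \ref{lem:geom}(a), $\int|\theta(\Phi(\omega))-\theta(R\omega)|^2d\omega\le C\epsilon^2$. Hence $\|\theta'-\theta\circ R\|\le C\epsilon$.
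\end{proof}

\subsection{Stability of the moments}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Both $\cV_b$ and $T_p$ are invariant under $\mathrm O(3)$. So we may assume that $v=\theta'-\theta$ has norm $\delta=\dist(\theta,\theta')\le3$. Write $x_g,x_g',v_g$ for the images of $\theta,\theta',v$. In this proof $C,c$ do not depend on $p$, while $C_p$ may. We choose $L_0$ last.

\medskip
{\bf Upper bound.} By telescoping, $w(x_g')x_g'^{\otimes p}-w(x_g)x_g^{\otimes p}$ is a sum of $p+1$ tensor products. Each has $p-1$ factors equal to $x_g$ or $x_g'$, and a remaining factor of norm at most $C\|v_g\|$. So (\ref{eq:schur}) gives $\|T_p(\theta')-T_p(\theta)\|\le C_pL^{-3/2}\delta$.

\medskip
{\bf Lower bound for small $\delta$.} Let $a_g=\langle x_g,v_g\rangle$, and decompose
\[v_g=n_g+\mu_gx_g+\partial_{\xi_g}x_g,\]
where $n_g$ is orthogonal to $x_g$ and to all $\partial_\xi x_g$. We write $\|a\|,\|n\|$ for the norms in $L^2(\SO)$. For small $\eta$, Lemma \ref{lem:geom}(b) gives $|\xi_g|\le C\|v_g\|$ and $|\mu_g|\le C(|a_g|+\eta\|v_g\|)$. For $h=g\exp(\xi_g/L)$, it then gives
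\[\|x_g'-x_h\|\le\|n_g\|+C(|a_g|+\eta\|v_g\|+\|v_g\|^2).\]
By Lemmas \ref{lem:lines} and \ref{lem:geom}(c), $\delta\le C(\|n\|+\|a\|+\eta\delta+\delta^{3/2})$. So when $\delta$ and $\eta$ are small,
\begin{equation}\label{eq:normal}
\delta\le C(\|n\|+\|a\|).
\end{equation}

Let $p>2m_0$ be odd, and let $V=V_p$. Define
\[\dot T=\sum_{j=1}^p\int x_g^{\otimes(j-1)}\otimes v_g\otimes x_g^{\otimes(p-j)}dg,\quad W_1=\int a_hx_h^{\otimes p}dh,\quad W_2=\int x_h^{\otimes(p-1)}\otimes n_h\,dh.\]
By (\ref{eq:schur}), $\|W_1\|\le C\sqrt V\|a\|$ and $\|W_2\|\le C\sqrt V\|n\|$. We bound $\|\dot T\|$ from below by testing against $W_1$ and $W_2$. Since $p-1$ is even, Lemma \ref{lem:geom}(c,d) gives, for every $h$ and every $f\in L^2(\SO)$,
\begin{equation}\label{eq:local}
\int\kappa^{p-1}dg\ge cV,\qquad\iint\kappa^{p-1}\|v_g-v_h\|\,|f(h)|\,dg\,dh\le CVp^{-1/2}\delta\|f\|.
\end{equation}
For the second bound, substitute $g=hr$ and apply Cauchy--Schwarz in $h$ for fixed $r$.

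First, $\langle v_g,x_h\rangle=a_h+\langle v_g-v_h,x_h\rangle$, so (\ref{eq:local}) gives
\[\langle\dot T,W_1\rangle=p\iint\kappa^{p-1}\langle v_g,x_h\rangle a_h\ge pV\|a\|\big(c\|a\|-Cp^{-1/2}\delta\big).\]
Therefore
\begin{equation}\label{eq:radial}
\|a\|\le\frac{C\|\dot T\|}{p\sqrt V}+Cp^{-1/2}\delta.
\end{equation}
Second,
\[\langle\dot T,W_2\rangle=\iint\kappa^{p-1}\langle v_g,n_h\rangle+(p-1)\iint\kappa^{p-2}\langle v_g,x_h\rangle\langle x_g,n_h\rangle.\]
In the first integral, $\langle v_g,n_h\rangle=\|n_h\|^2+\langle v_g-v_h,n_h\rangle$, and (\ref{eq:local}) applies. In the second, Lemma \ref{lem:geom}(b) and the definition of $n_h$ give
\[|\langle v_g,x_h\rangle|\le|a_g|+C\tau\|v_g\|,\qquad|\langle x_g,n_h\rangle|\le C\tau^2\|n_h\|.\]
By Schur's test and Lemma \ref{lem:geom}(d) with $j=2,3$, the second term is at most $CV(\|a\|+p^{-1/2}\delta)\|n\|$ in absolute value. Therefore
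\begin{equation}\label{eq:transverse}
\|n\|\le C\Big(\frac{\|\dot T\|}{\sqrt V}+\|a\|+p^{-1/2}\delta\Big).
\end{equation}
Combining (\ref{eq:normal}), (\ref{eq:radial}) and (\ref{eq:transverse}) gives $\delta\le C\|\dot T\|/\sqrt V+Cp^{-1/2}\delta$. For large $p$ this yields $\|\dot T\|\ge c\sqrt V\delta$. Then (\ref{eq:radial}) yields $\|W_1\|\le Cp^{-1/2}\|\dot T\|$. We now fix $p$ so large that also $\|W_1\|\le\frac14\|\dot T\|$.

It remains to control the linearization. We have $w(x_g')=1+O(\eta)$ and
\[w(x_g')-w(x_g)=-2\lambda a_g+O(\eta\|v_g\|+\|v_g\|^2).\]
Telescoping twice, $x_g'^{\otimes p}-x_g^{\otimes p}$ equals the integrand of $\dot T$ plus $\binom p2$ products, each having two factors $v_g$ and $p-2$ factors equal to $x_g$ or $x_g'$. So (\ref{eq:schur}) and Lemma \ref{lem:geom}(c) give
\[\big\|T_p(\theta')-T_p(\theta)-(\dot T-2\lambda W_1)\big\|\le C_p\sqrt V(\eta\delta+\delta^{3/2}).\]
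Since $\|\dot T-2\lambda W_1\|\ge\frac12\|\dot T\|\ge c\sqrt V\delta$, the lower bound follows for all $\delta\le\delta_0$, where $\delta_0>0$ depends only on $b$.

\medskip
{\bf Lower bound for $\delta>\delta_0$.} The integrand in Lemma \ref{lem:lines} is at most $6$, and its integral is at least $c\delta_0^2$. So for a constant $\epsilon\in(0,\frac12)$, the set $E=\{g:\min_h\|x_g'-x_h\|^2\ge6\epsilon\}$ has measure at least $\epsilon$. If $\eta\le\epsilon$, then $-\frac32\le\langle x_g',x_h\rangle\le1-2\epsilon$ for all $g\in E$ and all $h$. For even $q\ge2m_0$ and a volume $u$, let
\[P(s)=s^{2m_0}\Big(\frac{1+s}2\Big)^{q-2m_0},\qquad F(u)=\int_E\int w(A_hu)\,P(\langle x_g',A_hu\rangle)\,dh\,dg.\]
The polynomial $P$ is nonnegative, and it is at least $\frac14$ on $[1-1/q,\infty)$. So Lemma \ref{lem:geom}(d) gives $F(\theta')\ge c\epsilon q^{-3/2}L^{-3}$. On the other hand, (\ref{eq:schur}) gives
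\[F(\theta)\le C(1-\epsilon)^{q-2m_0}\Big\langle\int x_g'^{\otimes2m_0}dg,\int x_h^{\otimes2m_0}dh\Big\rangle\le C(1-\epsilon)^{q-2m_0}L^{-3}.\]
Fix $q$ so large that $F(\theta')-F(\theta)\ge c'L^{-3}$ for a constant $c'>0$. The coefficients of $P$ are nonnegative and sum to one. Thus $F(\theta')-F(\theta)$ is a convex combination of the numbers
\[\Big\langle\int_Ex_g'^{\otimes j}dg,\ T_j(\theta')-T_j(\theta)\Big\rangle,\qquad2m_0\le j\le q.\]
The first tensor has norm at most $CL^{-3/2}$ by (\ref{eq:schur}). Hence some $j$ has $\|T_j(\theta')-T_j(\theta)\|\ge c''L^{-3/2}\ge c''L^{-3/2}\delta/3$. Taking $2m_1\ge\max(p,q)$ completes the proof.
\end{proof}

\subsection{Least squares}

\begin{Lemma}\label{lem:select}
Let $B_i\ge\frac12I$ be finitely many bounded operators, and let $\pi_i>0$ sum to one. There is a measurement of $n$ copies, with outcome $\hat\imath$, such that for every state $\rho$ and every $j$,
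\[\E\Tr(\rho B_{\hat\imath})-1\ge\Tr(\rho\log B_j)-\frac1n\log\frac1{\pi_j}.\]
\end{Lemma}
\begin{proof}
Let $\Sigma_t=\sum_i\pi_iB_i^{\otimes t}$. The derivative of the logarithm at $\Sigma_t$ is the map
\[\mathcal D_t(X)=\int_0^\infty(\Sigma_t+u)^{-1}X(\Sigma_t+u)^{-1}du.\]
It is positive and sends $\Sigma_t$ to $I$. So $\mathsf M_{t,i}=\mathcal D_t(\pi_iB_i^{\otimes t})$ defines a measurement of $t$ copies. We use it with $t$ uniform on $\{0,\dots,n-1\}$.

Put $b_i=\Tr(\rho B_i)$ and $F_t=\Tr(\rho^{\otimes t}\log\Sigma_t)$. Taking the expectation under $\rho$ in the last tensor factor is a unital positive map. The operator Jensen inequality \cite{Choi}, followed by the tangent bound for the operator concave logarithm, gives
\[F_{t+1}\le\Tr\Big(\rho^{\otimes t}\log\sum_i\pi_ib_iB_i^{\otimes t}\Big)\le F_t+\sum_i(b_i-1)\Tr(\rho^{\otimes t}\mathsf M_{t,i}).\]
Since $F_0=0$, summing gives $F_n\le n(\E b_{\hat\imath}-1)$. Operator monotonicity gives $F_n\ge\log\pi_j+n\Tr(\rho\log B_j)$.
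\end{proof}

In a classical model, the same proof applies to integrable functions $B_i\ge\frac12$.

\begin{proof}[Proof of Lemma \ref{lem:ls}]
Rescale so that $s=1$. Then (i) implies that $\mathcal M$ lies in the unit ball. We describe one round, which starts from a point $\mu^\circ\in\mathcal M$ and uses $n$ fresh copies. Let $\epsilon^2=d/n$, and let $\{\mu_i\}$ be a maximal $\epsilon$-separated subset of $\mathcal M$. Set
\[W_i=\mu_i-\mu^\circ,\qquad Y_i=2O_{W_i}-2\langle W_i,\mu^\circ\rangle-\|W_i\|^2,\qquad B_i=1+\gamma Y_i+\tfrac12\gamma^2Y_i^2,\]
with $\gamma=10^{-3}$, and take $\pi_i\propto e^{-d\|W_i\|/\epsilon}$. Write $r=\|\mu_\theta-\mu^\circ\|$ and $\Delta_i=\|\mu_i-\mu_\theta\|$. By (i),
\[\Tr(\rho_\theta Y_i)=r^2-\Delta_i^2,\qquad\Tr(\rho_\theta Y_i^2)\le36\|W_i\|^2\le72(r^2+\Delta_i^2).\]
Since $\log(1+u+u^2/2)\ge u-u^2/2$ for all real $u$, Lemma \ref{lem:select} gives
\[(1-36\gamma)\,\E\Delta_{\hat\imath}^2\le72\gamma r^2+(1+36\gamma)\Delta_j^2+\frac1{\gamma n}\log\frac1{\pi_j}.\]
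Choose $j$ with $\Delta_j\le\epsilon$. By (ii), the normalizing constant of $\pi$ is at most $\sum_{k\ge1}(C_0k)^de^{-d(k-1)}\le C^d$. So $\log(1/\pi_j)\le d(r/\epsilon+C)$, and the last term above is at most $C(r\epsilon+\epsilon^2)$. We conclude that
\[\E\Delta_{\hat\imath}^2\le\tfrac14r^2+Cd/n.\]
Run rounds with $n=1,2,\dots,2^{T-1}$, each starting from the output of the previous one, where $T$ is maximal with $2^T-1\le N$. If $r_t$ is the error after $t$ rounds, then $u_t=2^t\E r_t^2$ satisfies $u_0\le4$ and $u_{t+1}\le u_t/2+Cd$. Hence $\E r_T^2\le Cd/N$.
\end{proof}

\section{Proofs for Gaussian volumes and the lower bound}

For a Gaussian volume $Z$, let $\Gamma(\omega,\omega')=\langle Z(\omega),Z(\omega')\rangle$. Its mean depends only on the angle $\vartheta$ between $\omega$ and $\omega'$, and equals
\[\bar\Gamma(\vartheta)=\frac1{L(L+2)}\sum_{\ell=1}^L(2\ell+1)P_\ell(\cos\vartheta).\]
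We use standard facts about the Legendre polynomials $P_\ell$ from \cite{Szego}. First,
\[\sum_{\ell=0}^L(2\ell+1)P_\ell(u)=P_L'(u)+P_{L+1}'(u)=(L+1)\frac{P_L(u)-P_{L+1}(u)}{1-u}.\]
For $\vartheta\le\pi/2$, use the first form and $|P_\ell'(\cos\vartheta)|\sin\vartheta\le\ell$. For $\vartheta\ge\pi/2$, use the second form. This gives
\begin{equation}\label{eq:decay}
|\bar\Gamma(\vartheta)|\le C/(1+L\vartheta).
\end{equation}
By the Mehler--Heine formula, $\bar\Gamma(u/L)\to2J_1(u)/u$ locally uniformly on $\C$. The limit has negative second derivative at $0$, and modulus less than one at real $u\ne0$. Together with (\ref{eq:decay}), this shows that for large $L$,
\begin{equation}\label{eq:gap}
1-\bar\Gamma(\vartheta)^2\ge c\min(1,L^2\vartheta^2).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Each value of $\Gamma$ is an average of $S\ge L$ i.i.d.\ products of two standard normal variables. So it differs from its mean by more than $\frac12L^{-1/4}$ with probability at most $2e^{-c\sqrt L}$. The function $\Gamma-\bar\Gamma$ has degree at most $L$ in each variable. By Bernstein's inequality, its supremum is at most twice its maximum on a net of $CL^4$ points. Thus $\sup|\Gamma-\bar\Gamma|\le L^{-1/4}$ with probability tending to one. This gives the first condition in (\ref{eq:class}).

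Work on this event. Fix $\omega$, and let $\omega'$ move along a great circle through it. The functions
\[G=\Gamma(\omega,\omega)\Gamma(\omega',\omega')-\Gamma(\omega,\omega')^2\qquad\text{and}\qquad1-\bar\Gamma^2\]
are nonnegative trigonometric polynomials in $\vartheta$ of degree at most $2L$. Both vanish at $0$, hence to second order, and they differ by at most $CL^{-1/4}$. By Bernstein's inequality they differ by at most $CL^{-1/4}\min(1,L^2\vartheta^2)$. So (\ref{eq:gap}) also holds for $G$. The absolute correlation of $Z(\omega)$ and $Z(\omega')$ is therefore at most $1-c\min(1,L^2\vartheta^2)$. By (\ref{eq:decay}) it is also at most $C(L\vartheta)^{-1/4}$. Now (\ref{eq:elem}) gives the second condition.
\end{proof}

For a volume $v$, write $\kappa_v(g,h)=\langle A_gv,A_hv\rangle$, and let $\bar\kappa=\E\kappa_Z$.

\begin{Lemma}\label{lem:kappa}
If $S\ge L\ge2$, then $\iint\bar\kappa^2+\E\iint|\kappa_Z|^3\le CL^{-3}\log L$.
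\end{Lemma}
\begin{proof}
The value $\bar\kappa(g,h)$ is the average over $t$ of $\bar\Gamma$ at the angle between $e_t$ and $g^{-1}he_t$. The function $r\mapsto P_\ell(\langle\omega,r\omega\rangle)$ is a diagonal matrix coefficient of the representation of degree $\ell$. So Schur orthogonality gives
\[\int P_\ell(\langle\omega,r\omega\rangle)P_{\ell'}(\langle\omega',r\omega'\rangle)\,dr=\1\{\ell=\ell'\}\frac{P_\ell(\langle\omega,\omega'\rangle)^2}{2\ell+1}.\]
Using $P_\ell(\cos t)^2\le\min\{1,2/(\pi\ell|\sin t|)\}$, we obtain
\[\iint\bar\kappa^2=\frac1{L^2(L+2)^2}\sum_{\ell=1}^L(2\ell+1)\int P_\ell(\cos t)^2dt\le\frac{C\log L}{L^3}.\]
For fixed $g,h$, the variable $\kappa_Z(g,h)$ is an average of $S$ independent copies of $\langle X,Y\rangle$. Here $X,Y$ are jointly Gaussian with the same covariance $\Sigma$, and (\ref{eq:decay}) gives $\|\Sigma\|^2=\int\bar\Gamma(t)^2dt\le C/L$. Their cross-covariance has norm at most $\|\Sigma\|$, so $\operatorname{Var}\langle X,Y\rangle\le2\|\Sigma\|^2$. Thus $\kappa_Z(g,h)$ has variance at most $C/(SL)\le C/L^2$. It is a quadratic polynomial in Gaussian variables, so hypercontractivity gives $\E|\kappa_Z-\bar\kappa|^3\le CL^{-3}$. Finally, $|\bar\kappa|^3\le\bar\kappa^2$.
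\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
Let $Z_0,Z,Z'$ be independent Gaussian volumes, and put
\[\theta_0=\sqrt{1-\delta^2}\,Z_0,\qquad\theta=\theta_0+\delta Z,\qquad\theta'=\theta_0+\delta Z'.\]
Then $\theta,\theta'$ are Gaussian volumes, and their images average to zero over $g$. Suppose both lie in $\cV_b$. By Jensen's inequality, $p_{\theta'}$ is at least $e^{-1/\sigma^2}$ times the $\mathcal N(0,\sigma^2I)$ density. Expanding the $\chi^2$-divergence as in \cite{BNR}, with the unweighted moments $T_p$, gives
\[D_{\rm KL}(p_\theta\|p_{\theta'})\le e^{1/\sigma^2}\sum_{p\ge2}\frac{\|T_p(\theta)-T_p(\theta')\|^2}{\sigma^{2p}\,p!}.\]
For $p=2$, the difference is the symmetrization of $\int A_g(\theta+\theta')\otimes A_g(\theta-\theta')\,dg$. For $p\ge3$, telescoping bounds its squared norm by $p^22^p\iint(\kappa_\theta^2+\kappa_{\theta'}^2)|\kappa_{\theta-\theta'}|$. So the divergence is at most $CY$, where
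\[Y=\iint\kappa_{\theta+\theta'}\kappa_{\theta-\theta'}+\iint(\kappa_\theta^2+\kappa_{\theta'}^2)|\kappa_{\theta-\theta'}|\ \ge0.\]
The volumes $\theta+\theta'$ and $\theta-\theta'$ are independent, and the second has the law of $\sqrt2\delta Z$. By H\"older's inequality and Lemma \ref{lem:kappa},
\[\E Y\le8\delta^2\iint\bar\kappa^2+4\delta^2\,\E\iint|\kappa_Z|^3\le C\delta^2L^{-3}\log L.\]

By Proposition \ref{prop:generic} and $\cV_{b_0}\subseteq\cV_b$, the event $\mathcal G=\{\theta\in\cV_b,\ \|Z\|\le2\}$ has probability at least $\frac78$ for large $L$. By Markov's inequality, we may fix $Z_0$ such that $\P[\mathcal G\mid Z_0]\ge\frac12$ and $\E[Y\mid Z_0]\le2\E Y$. Let $\nu$ be the law of $\theta$ given this $Z_0$ and $\mathcal G$. Then $\iint Y\,d\nu\,d\nu\le8\E Y$, which proves (b).

For (a), suppose the set in question contains a point $\theta_1$ of the support of $\nu$. Any other such point satisfies $\|\theta-\theta_1\circ R\|\le2c_1\delta$ for some $R\in\mathrm O(3)$. For $c_1\le1$, this implies $\|\theta_1\circ R-\theta_1\|\le6\delta$. Integrating Lemma \ref{lem:geom}(a) gives
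\[\|\theta_1\circ R-\theta_1\circ R'\|\asymp\min(1,L\|R-R'\|).\]
So if $\delta_1$ is small, then $\|R-I\|\le C\delta/L$. Taking a net of these matrices, we cover the set by $(C/c_1)^9$ Euclidean balls of radius $3c_1\delta$. A Gaussian volume lies in a given ball of radius $t$ with probability at most $(t\sqrt e)^{d_0}$. So the set has $\nu$-mass at most $2(C/c_1)^9(3c_1\sqrt e)^{d_0}$. Since $d_0\ge3d/4$, this is at most $e^{-4d}$ for small $c_1$ and large $L$.
\end{proof}

\section{Proof for fixed dimension}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
(a) Choose finitely many $(u_j,t_j)\in\R^D\times\R$ such that the polynomials $(\langle u_j,x\rangle+t_j)^{2p}$ span all polynomials of degree at most $2p$. Rescale them so that $\sum_j\|u_j\|^2\le1$. By (M1) and (M2), we can observe counts $n_j$ that, given $x$, are Poisson with means $(\langle u_j,x\rangle+t_j)^2/(4\sigma^2)$. The statistic $(2\sigma)^{2p}n_j(n_j-1)\cdots(n_j-p+1)$ is unbiased for $\int(\langle u_j,x\rangle+t_j)^{2p}d\pi$, and its second moment is at most $C\sigma^{2p}$. Average it over the particles.

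(b) Let $\Psi_p(x)$ be the Taylor polynomial of degree $p-1$ of $x\mapsto\Psi(x/2\sigma)$ at zero. The remainder has norm at most $C\sigma^{-p}$ on the ball. The operator $\bar\rho=\int\Psi_p\Psi_p^*\,d\pi$ depends only on moments of order at most $2p-2$, so it is the same for $\pi'$. Factoring through $L^2(\pi)$ and $L^2(\pi')$ shows that the states of one particle under $\pi$ and $\pi'$ are both within Bures distance $C\sigma^{-p}$ of $\bar\rho$. The triangle inequality and (\ref{eq:tv}) give the claim.
\end{proof}

\end{document}
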